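# Estimating the Number of Integer Solutions of Sparse and Wide Packing Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The volume of a polytope approximates its number of integer points when the polytope contains a ball whose radius is large compared with the dimension $n$. We show that, for sparse packing constraints, ranges independent of $n$ suffice for approximate counting, although the volume can then be wrong by an exponential factor. Consider a system $Az\le b$, $z\ge0$, with nonnegative coefficients. Suppose that each inequality has at most $k$ variables, that each variable shares inequalities with fewer than $D$ others ($D\ge 2$), and that each variable can reach $q$ when the others are zero. If $q\ge128k^2D^3$, we prove that the coordinate directions walk on the integer solutions has spectral gap at least $1/(30Dn)$. This gives a fully polynomial randomized approximation scheme for their number. Unless NP = RP, no such scheme exists when $q$ is only a small constant multiple of $D$, or when coefficients of both signs are allowed. The proof shows that the spectral gap on a packing polytope survives down-closed, non-convex perturbations of its constraints, with a tolerance that does not depend on $n$.

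*Keywords:* SMT, Counting, Lattice Points, Packing Polytope, Coordinate Hit-and-Run

## 1. Introduction

Satisfiability modulo linear arithmetic asks whether a Boolean combination of linear inequalities has a solution. Quantitative program analysis and probabilistic inference also need the size of the solution set. A standard approach splits the formula into conjunctions and measures each resulting polytope. Over the reals the measure is a volume, which has a fully polynomial randomized approximation scheme (FPRAS) [8]. Over the integers it is a lattice count, and even deciding whether the count is positive is NP-hard.

Ge, Ma, Zhang and Zhang [13] built a tool along these lines. They estimate volumes with coordinate directions hit-and-run (CDHR), taking $n$ steps between samples on experimental grounds. For integer variables, they point out that the volume is not a reliable substitute for the count. They also observe that constraints from programs are sparse, and they exploit this by splitting a system into independent groups. Such splitting does not help when the system is connected.

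This raises a basic question. Do sparsity and moderately large ranges make integer counting tractable? The classical guarantee of Kannan and Vempala [17] requires an inscribed ball of radius $\Omega(n\sqrt{\log m})$, where $m$ is the number of inequalities. Growth with $n$ is unavoidable if the count is to be close to the volume, since their ratio for the box $[0,q]^n$ is $(1+1/q)^n$. But the range of a program variable does not grow with the number of variables.

In this paper, we answer the question for packing systems, whose coefficients are nonnegative. Let each inequality have at most $k$ variables, and let each variable share inequalities with fewer than $D$ others, where $D\ge2$. The *width* is the largest value that every variable can reach when the others are zero. **If the width is at least $128k^2D^3$, then CDHR on the integer solutions has spectral gap at least $1/(30Dn)$, and their number has an FPRAS** (Theorem 3). The number of inequalities is unrestricted, the coefficients are rationals given in binary, and the running time is polynomial even if $k$ and $D$ grow.

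Both hypotheses are needed unless NP = RP (Theorem 4). There is no FPRAS at width a small constant times $D$, so the width required for tractability is $D^{\Theta(1)}$. With coefficients of both signs there is no FPRAS even when $k=2$, $D=6$ and the polytope contains a cube of any prescribed constant size.

The proof has two parts. We first bound the spectral gap of CDHR on the real solutions (Theorem 1). We then replace each integer solution by a unit cube. A typical point of the union of these cubes may violate a linear number of the original inequalities. We group the violated inequalities into defects. Given the defects, the remaining variables are uniform on a packing polytope, and this lets us show that the defects interact weakly (Theorem 2).

Section 2 gives definitions and Section 3 discusses earlier work. Sections 4 and 5 contain the two parts of the proof. Section 6 presents the counting algorithm, Section 7 proves the hardness results, and Section 8 concludes.

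## 2. Preliminaries

### 2.1. Packing Constraints

**Definition 1.** A **packing system** consists of $x\ge0$ and finitely many inequalities $a_c\cdot x\le1$ with $0\ne a_c\in\mathbb R_+^n$, such that every variable occurs in some inequality. Its real solutions form a **packing polytope** $P$. The **range** of variable $i$ is $q_i=1/\max_c a_{ci}$, and the **width** is $q=\min_iq_i$.

Let $V(c)=\{i:a_{ci}>0\}$. The **variable graph** $G$ joins two variables if they lie in a common $V(c)$. Thus each $V(c)$ is a clique. Distances are measured in $G$, and $N[T]$ is the set of variables within distance one of $T$. Throughout, $k$ and $D\ge2$ satisfy $|V(c)|\le k$ and $|N[i]|\le D$ for all $c$ and $i$. A ball of radius $r$ in $G$ then has at most $D^r$ vertices.

A subset of $\mathbb R_+^n$ is **down-closed** if, together with $x$, it contains every $x'$ with $0\le x'\le x$. All sets and functions below are Borel.

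**Definition 2.** A **$\delta$-relaxation** of a packing system is a set $\Omega=\bigcap_c\Omega_c$ contained in $(1+\delta)P$, where each $\Omega_c\subseteq\mathbb R_+^n$

1. is down-closed,
2. is defined by a condition on the variables in $V(c)$, and
3. contains $\{x\ge0:a_c\cdot x\le1\}$.

Our main example is
$$\Omega=\{x\ge0:\lfloor x\rfloor\in P\},\tag{1}$$
a disjoint union of unit cubes, one for each integer solution. It is a $(k/q)$-relaxation, because $a_c\cdot x\le a_c\cdot\lfloor x\rfloor+k/q$. Rounding only some coordinates gives mixed integer and real systems.

### 2.2. The Coordinate Directions Walk

A step of **CDHR** on $\Omega$ chooses a coordinate uniformly and resamples it uniformly among the values that keep the point in $\Omega$. The walk on $P\cap\mathbb Z^n$ is defined in the same way.

Expectations and $L^2$ norms refer to the uniform probability measure. Let $E_i$ be the conditional expectation given all coordinates except $x_i$. Define $E_{ij}$ similarly for a pair, and put
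$$\mathcal E(f)=\sum_{i=1}^n\|f-E_if\|^2 .$$
The transition operator $\frac1n\sum_iE_i$ is positive semidefinite. Its spectral gap is at least $1/(Cn)$ exactly when $\operatorname{Var}f\le C\,\mathcal E(f)$ for all $f$. It suffices to check this for bounded $f$. We often use
$$\|f-E_if\|\le\|f-g\|\quad\text{whenever $g$ does not depend on }x_i.\tag{2}$$

### 2.3. Two Known Results

**Fact 1** ([15, Theorems 3.1.1.1 and 3.2.1.3]). *Let $K$ be a convex body and let $f\in L^2(K)$ have mean zero. There is $u\in H^2(K)$ with $\Delta u=f$, with zero normal derivative on $\partial K$, and with $\sum_{i,j}\|\partial_i\partial_ju\|^2\le\|f\|^2$.*

For smooth $K$, the inequality follows by integration by parts, since convexity fixes the sign of the boundary term. It passes to general $K$, with the same constant, by approximating $K$ from outside and taking a weak limit.

**Fact 2** ([4, Lemma 2.1]). *In a graph of maximum degree at most $d$, a given vertex lies in at most $(ed)^{s-1}$ connected vertex sets of size $s$.*

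## 3. Related Works

### 3.1. Counting Integer Solutions

Exact counting takes polynomial time in fixed dimension [3]. Packing systems with a fixed number of inequalities have an FPRAS [7]. A recent preprint gives an FPRAS for common integer bases of two polymatroids [25], with no condition on the capacities. For general polytopes, Kannan and Vempala [17] use the inscribed ball condition above. Ge et al. [12] bound the difference between count and volume, and Ge [11] gives a practical sampling method. We know of no earlier FPRAS for general sparse packing systems at a width independent of $n$.

Two general methods for sparse constraints do not apply directly. The counting local lemma [22] needs each constraint to be rarely violated under a product distribution. Independent uniform values in $\{0,\dots,q\}$ violate $z_u+z_v\le q$ with probability close to $1/2$. (These constraints define the multi-state hard-core model, studied on trees in [10].) Spectral independence [2] needs control after an arbitrary set of variables is fixed. But fixing $z_e=q-1$ in the constraints $z_u+z_v+z_e\le q$, one for each edge $e=uv$ of a graph, leaves the independent sets of that graph. These are hard to count approximately at degree six [26], however large $q$ is.

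### 3.2. Random Walks

Polynomial mixing of CDHR on well-rounded convex bodies was proved in [21, 24]. Kook and Vempala [20] obtain spectral gap $\Omega(1/(n^3C_{\rm PI}))$ for a body that contains a unit ball and has Poincaré constant $C_{\rm PI}$. On the standard simplex the walk mixes in $O(n\log n)$ steps [6].

Our proof builds on several earlier ideas. Kook and Vempala [20] bound the gap of CDHR by writing a function as a divergence. Klartag [18] used the Neumann problem along coordinate chords of unconditional bodies. The second-order identity in Lemma 8 is that of Boudou, Caputo, Dai Pra and Posta [5] and of Kondratiev, Kuna and Ohlerich [19]; see also [14]. Birth and death of whole clusters appears in [9]. Clusters of violated inequalities, over a product measure, appear in [16]. Our repair procedure is in the spirit of Moser and Tardos [23]. Here the clusters lie on a correlated background, which we control only through a variance inequality.

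## 4. The Walk on a Packing Polytope

In this section the measure is uniform on $P$. We first treat two coordinates, and then reduce the general case to pairs of adjacent coordinates.

### 4.1. Two Coordinates

**Lemma 1.** *For $i\ne j$,*
$$\|E_if-E_{ij}f\|^2+\|E_jf-E_{ij}f\|^2\le6\left(\|f-E_if\|^2+\|f-E_jf\|^2\right).$$

*Proof.* Fix the other coordinates. Almost every section is convex, down-closed and of positive area. After scaling the axes, it lies in $[0,1]^2$ and contains the triangle with vertices $(0,0),(1,0),(0,1)$.

Start anywhere, and resample $x_i$ and then $x_j$. For $t\in[0,1]$, the new $x_i$ is at most $1-t$ with probability at least $1-t$. In that case the chord for $x_j$ contains $t$ and has length at most one. So the new $x_j$ has density at least $1-t$, which is a minorization of total mass $1/2$. By Doeblin's bound, this reversible chain on $x_j$ has norm at most $1/2$ on functions of mean zero.

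Thus the orthogonal projections $\Pi_i=E_i-E_{ij}$ and $\Pi_j=E_j-E_{ij}$ satisfy $\|\Pi_i\Pi_j\|\le\rho:=2^{-1/2}$. Hence $\|\Pi_i+\Pi_j\|\le1+\rho$. The left side $X$ of the claim is therefore at most $(1+\rho)\|f-E_{ij}f\|^2$. The bracket on the right equals $2\|f-E_{ij}f\|^2-X$, which is at least $(1-\rho)\|f-E_{ij}f\|^2$. Finally, $(1+\rho)/(1-\rho)<6$. □

### 4.2. Comparing Chords at the Boundary

Let $\partial^+$ be the union of the facets of $P$ that do not lie in a coordinate hyperplane. At almost every $p\in\partial^+$, the outer unit normal $\nu(p)$ is a positive multiple of some $a_c$ with $a_c\cdot p=1$. Let $dS$ be surface measure divided by $vol(P)$.

Let $\tau_i(x)$ be the upper endpoint of the chord through $x$ in direction $i$. The chord ending at $p$ has length $p_i$, so
$$\mathbb E\,\phi(\tau_ix)=\int_{\partial^+}\phi(p)\,p_i\,\nu_i(p)\,dS.\tag{3}$$

**Lemma 2.** *For all bounded functions $f$ on $P$ and $g$ on $\partial^+$,*
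$$\operatorname{Var}f\le\sum_i\|f-g\circ\tau_i\|^2 .$$

*Proof.* Subtracting a constant from both functions, assume $\mathbb Ef=0$. Take $u$ from Fact 1 and put $w=\nabla u$. Then $\sum_i\partial_iw_i=f$ and $\sum_i\|\partial_iw_i\|^2\le\|f\|^2$. The boundary condition gives $w_i=0$ on the facet $x_i=0$, and $w\cdot\nu=0$ on $\partial^+$.

The function $g\circ\tau_i$ is constant on chords in direction $i$. Integrating along these chords gives
$$\sum_i\mathbb E\left[\partial_iw_i\cdot g\circ\tau_i\right]=\sum_i\int_{\partial^+}g\,w_i\nu_i\,dS=0 .$$
This integration is valid for $w_i\in H^1$, by density of smooth functions and continuity of the trace. Therefore
$$\|f\|^2=\sum_i\mathbb E\left[\partial_iw_i\,(f-g\circ\tau_i)\right]\le\|f\|\Big(\sum_i\|f-g\circ\tau_i\|^2\Big)^{1/2}.\qquad\square$$

**Theorem 1.** *On every packing polytope, $\operatorname{Var}f\le12D\,\mathcal E(f)$.*

*Proof.* Regard $E_if$ and $E_{ij}f$ as averages over chords and planar sections. They are then defined almost everywhere on $\partial^+$. There, define weights $\pi_i=p_i\nu_i/(p\cdot\nu)$. They are nonnegative, sum to one, and are supported on a clique of $G$.

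Apply Lemma 2 with $g=\sum_i\pi_iE_if$. By orthogonality and (3),
$$\begin{aligned}
\operatorname{Var}f-\mathcal E(f)&\le\sum_i\|E_if-g\circ\tau_i\|^2
=\int_{\partial^+}(p\cdot\nu)\sum_i\pi_i(E_if-g)^2\,dS\\
&=\sum_{ij\in E(G)}\int_{\partial^+}(p\cdot\nu)\,\pi_i\pi_j\,(E_if-E_jf)^2\,dS .
\end{aligned}$$
We have $(p\cdot\nu)\pi_i\pi_j\le\min(p_i\nu_i,p_j\nu_j)$ and
$$(E_if-E_jf)^2\le2(E_if-E_{ij}f)^2+2(E_jf-E_{ij}f)^2 .$$
By (3) and Lemma 1, the edge $ij$ contributes at most $12(\|f-E_if\|^2+\|f-E_jf\|^2)$. Each variable lies in at most $D-1$ edges. So $\operatorname{Var}f\le(1+12(D-1))\,\mathcal E(f)$. □

The linear dependence on $D$ is necessary. Take $x_u+x_v\le1$ on the edges of $K_{m,m}$, and let $f$ be the largest coordinate on one side. Its density is proportional to $s^{m-1}(1-s)^m$, so $\operatorname{Var}f=\Theta(1/m)$. By (2), $\mathcal E(f)$ is at most the mean squared difference of the two largest coordinates on that side, which is $O(1/m^2)$.

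## 5. From Polytopes to Their Relaxations

In this section $\Omega$ is a $\delta$-relaxation with $\delta\le1/(128kD^3)$, and expectations are over a uniform point $x\in\Omega$. We put
$$\eta=\frac1{64D^3},\qquad\text{so that}\quad 2k\delta\le\eta .$$

### 5.1. Defects

**Definition 3.** An inequality $c$ is **violated** at $x\in\Omega$ if $a_c\cdot x>1$. Let $U(x)$ be the union of the sets $V(c)$ over the violated inequalities. For each connected component $U$ of the subgraph induced on $U(x)$, the pair $\gamma=(U,x_U)$ is a **defect** of $x$, with **support** $U$. The set of defects of $x$ is $\Gamma=\Gamma(x)$. Two defects are **compatible** if their supports are at distance at least two.

Distinct defects of a point are compatible. Since $V(c)$ is a clique, each violated inequality lies inside the support of one defect. We call it an inequality of that defect. We write $\Gamma+\gamma$ and $\Gamma-\gamma$ for adding and removing a defect.

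**Lemma 3.** *For almost every value of $\Gamma$, the variables outside $U(x)$ are conditionally uniform on a packing polytope whose variable graph is a subgraph of $G$. Consequently,*
$$\mathbb E\operatorname{Var}(f\mid\Gamma)\le12D\,\mathcal E(f).$$

*Proof.* The value of $\Gamma$ fixes $U(x)$ and the coordinates in it. A nonnegative point with these coordinates lies in $\Omega$ and has the same defects exactly when it satisfies $a_c\cdot x\le1$ for all $c$ with $V(c)\not\subseteq U(x)$. By Fubini's theorem, this section almost surely has positive volume and carries the uniform conditional law. Dividing each inequality by its remaining right-hand side gives a packing system. Now apply Theorem 1 on the section, use (2) there with $g=E_if$, and average over $\Gamma$. □

It remains to bound the variance of $\mathbb E[f\mid\Gamma]$.

### 5.2. Repairing a Defect

Call a variable $i$ **critical** at $x$ if some violated inequality $c$ has $a_{ci}x_i\ge1/k$. Every violated inequality contains a critical variable. If $i$ is critical at $x'\le x$, then it is critical at $x$. Algorithm 1, which is used only in the analysis, removes a defect by lowering critical variables.

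**Algorithm 1** Repair of a defect $\gamma$ of $x$ with support $U$

```
1: T ← ∅
2: while some variable of U is critical do
3:     i ← the smallest critical variable of U,
            chosen among those within distance 3 of T if T ≠ ∅
4:     x_i ← a uniform value in [0, x_i/2]
5:     T ← T ∪ {i}
6: end while
7: return x
```

We write $R_\gamma x$ for the random output, and call the final set $T$ the **trace**. Expectations involving $R_\gamma$ include this randomness.

A nonempty set $S$ is **linked** if it is connected in the graph joining variables at distance at most three. Its **canonical order** starts with $\min S$ and repeatedly appends the smallest remaining element of $S$ within distance three of those already listed. By Fact 2, a variable lies in at most $(eD^3)^{s-1}$ linked sets of size $s$. Hence, for every variable $v$,
$$\sum_{\text{linked }T\ni v}|T|\,\eta^{|T|}\le\frac{\eta}{(1-e/64)^2}\le\sigma:=\frac1{52D^3}.\tag{4}$$

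**Lemma 4.** *Algorithm 1 has the following properties.*

*(a) It stays in $\Omega$, no variable moves twice, and line 3 always finds a variable.*

*(b) Its moves depend only on $\gamma$ and the random choices. Moreover, $\Gamma(R_\gamma x)=\Gamma(x)-\gamma$, and the trace satisfies $U\subseteq N[T]$.*

*(c) After each move, the current set $T$ is linked and has been moved in its canonical order.*

*Proof.* (a) The point stays in $\Omega$ because $\Omega$ is down-closed. A move of $i$ lowers $a_c\cdot x$ by at least $1/(2k)\ge\delta$ whenever $a_{ci}x_i\ge1/k$. All these inequalities are then satisfied, so $i$ is never critical again.

After the first move, at least one inequality of $\gamma$ is satisfied. Suppose another is still violated. The sets $V(c)$ of the inequalities of $\gamma$ cover the connected set $U$. So among them there are a satisfied $c$ and a violated $c'$ with $V(c)$ and $V(c')$ at distance at most one. The first set contains a moved variable and the second contains a critical one. These two variables are at distance at most three.

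(b) Lowering coordinates creates no violation. Thus only inequalities of $\gamma$ can make a variable of $U$ critical. At the end they are all satisfied, so each contains a moved variable. The other defects are untouched.

(c) A variable that moves later is already critical now. So the variable chosen in line 3 is the smallest one that meets the distance condition and is still to move. This is the rule defining the canonical order. □

For a linked set $S$, a point $x'\in\Omega$ and $t\in\mathbb R_+^S$, let $x'[t]$ be $x'$ with its coordinates in $S$ replaced by $t$. Define
$$p_S(t,x')=\prod_{i\in S}\frac2{t_i}$$
if $x'[t]$ lies in $\Omega$ and has a defect whose repair can begin by moving exactly the variables of $S$, arriving at $x'$. Otherwise put $p_S(t,x')=0$. The defect is unique, because its support contains $S$. Thus $p_S(t,x')$ is the probability density, in the variables $x'_S$, of this beginning of the repair.

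The next lemma says that few points can be sent to a given one.

**Lemma 5.** *For every linked $S$ and every $x'\in\Omega$, $\int p_S(t,x')\,dt\le\eta^{|S|}$.*

*Proof.* Fix all coordinates except $x_i$. Let $I$ be the set of values of $x_i$ for which the point lies in $\Omega$ and $i$ is critical. Suppose $s\le s'$ lie in $I$, and let $c$ witness criticality at $s$. At $s'$ we have
$$1+\frac1k\Big(\frac{s'}s-1\Big)<a_c\cdot x\le1+\delta .$$
So $s'/s<1+k\delta$, and $\int_I2\,ds/s\le2k\delta\le\eta$.

Let $i_1,\dots,i_r$ be the canonical order of $S$. If $p_S(t,x')>0$, then for each $j$ the point just before the $j$-th move lies in $\Omega$ and has $i_j$ critical. This condition involves only $x'$ and $t_{i_j},\dots,t_{i_r}$. Keep only these conditions, and integrate over $t_{i_1},t_{i_2},\dots$ in that order. Each integration contributes a factor of at most $\eta$. □

### 5.3. Reversing the Repair

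Let $\bar p_T(t,x')$ equal $p_T(t,x')$ if the repair stops at $x'$, and zero otherwise. Let $\psi_T(x',\cdot)$ be the image of the measure $\bar p_T(t,x')\,dt$ under the map sending $t$ to the defect being repaired. Put $\psi=\sum_T\psi_T$, summed over linked sets.

One may think of $\psi(x,d\gamma)$ as the rate at which the defect $\gamma$ is born at $x$. By Lemmas 4 and 5, $\psi_T(x,\cdot)$ has mass at most $\eta^{|T|}$. It is carried by defects that are supported in $N[T]$ and compatible with all defects of $x$.

**Lemma 6.**

*(a) For every bounded $H$,*
$$\mathbb E\sum_{\gamma\in\Gamma(x)}H(R_\gamma x,\gamma)=\mathbb E\int H(x,\gamma)\,\psi(x,d\gamma).$$

*(b) If $x'$ is an output of the repair of $\gamma\in\Gamma(x)$, then $\psi(x,\cdot)$ is the restriction of $\psi(x',\cdot)$ to the defects compatible with $\gamma$.*

*(c) Among points with the same value of $\Gamma$, the measure $\psi_T(x,\cdot)$ depends only on the coordinates in $N[T]$.*

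*Proof.* (a) Split the left side according to the trace $T$. Each part is an integral with weight $\bar p_T$ over the coordinates outside $T$, the old values on $T$, and the new values on $T$. Integrating over the old values first gives the right side.

(b) Let $U$ be the support of $\gamma$. Both measures are carried by defects compatible with $\gamma$. Consider such a defect $\gamma'$, with support $U'$, a linked set $T\subseteq U'$, and $t\in\mathbb R_+^T$. No $V(c)$ meets both $U$ and $U'$.

An inequality meeting $U'$ sees the same values in $x[t]$ and $x'[t]$. Any other inequality sees the same values in $x[t]$ as in $x$, and in $x'[t]$ as in $x'$. Hence $x[t]\in\Omega$ if and only if $x'[t]\in\Omega$, and in that case $U(x[t])=U(x'[t])\cup U$. Since $U$ and $U'$ are at distance at least two, $\gamma'$ is a defect of $x[t]$ exactly when it is a defect of $x'[t]$. Its repair depends only on $\gamma'$, and $x_T=x'_T$. So the two densities agree.

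(c) Whether $x[t]\in\Omega$ is decided by the sets $\Omega_c$ with $V(c)\cap T\ne\emptyset$, and these involve only $N[T]$. An inequality that misses $T$ is violated at $x[t]$ exactly when it is violated at $x$, which is determined by $\Gamma$. So $\Gamma$, $t$ and $x_{N[T]}$ determine all violated inequalities of $x[t]$, and hence the support of the defect containing $T$, if there is one. Unless this support lies in $N[T]$, we have $\bar p_T=0$. If it does, the defect and the law of its repair are determined as well. □

Distant births are correlated through the polytope of Lemma 3. Theorem 1 bounds this correlation.

**Lemma 7.** *Fix a value of $\Gamma$ as in Lemma 3, and a bounded function $g$ on defects. Put $B(x)=\int g\,d\psi(x,\cdot)$ and $J(x)=\int g^2\,d\psi(x,\cdot)$. Then*
$$\operatorname{Var}(B\mid\Gamma)\le\tfrac3{13}\,\mathbb E[J\mid\Gamma],\tag{5}$$
$$\iint_{\gamma,\gamma'\text{ not compatible}}|g(\gamma)g(\gamma')|\,\psi(x,d\gamma)\,\psi(x,d\gamma')\le\tfrac1{52}\,J(x).\tag{6}$$

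*Proof.* Let $M_T=\int|g|\,d\psi_T$ and $J_T=\int g^2\,d\psi_T$. By Cauchy–Schwarz, $M_T^2\le\eta^{|T|}J_T$.

By Lemma 6(c), the terms of $B$ with $i\notin N[T]$ do not depend on $x_i$. So Theorem 1 and (2) give
$$\operatorname{Var}(B\mid\Gamma)\le12D\sum_i\mathbb E\Big[\Big(\sum_{T:\,i\in N[T]}M_T\Big)^2\,\Big|\,\Gamma\Big].$$
By Cauchy–Schwarz and (4),
$$\Big(\sum_{T:\,i\in N[T]}M_T\Big)^2\le\Big(\sum_{T:\,i\in N[T]}|T|\eta^{|T|}\Big)\Big(\sum_{T:\,i\in N[T]}\frac{J_T}{|T|}\Big)\le D\sigma\sum_{T:\,i\in N[T]}\frac{J_T}{|T|}.$$
Each $T$ occurs for at most $D|T|$ values of $i$. This gives (5), since $12D^3\sigma=3/13$.

Defects that are not compatible have traces at distance at most three. Also,
$$2M_TM_{T'}\le\frac{J_T}{|T|}\,|T'|\eta^{|T'|}+\frac{J_{T'}}{|T'|}\,|T|\eta^{|T|}.$$
At most $D^3|T|$ variables lie within distance three of $T$. Summing over these ordered pairs and using (4) bounds the left side of (6) by $D^3\sigma\sum_TJ_T=J/52$. □

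### 5.4. Analysis of the Defects

For a function $F$ of $\Gamma$, put $u_\gamma=F(\Gamma+\gamma)-F(\Gamma)$ and
$$\mathcal D(F)=\mathbb E\sum_{\gamma\in\Gamma}\big(F(\Gamma)-F(\Gamma-\gamma)\big)^2=\mathbb E\int u_\gamma^2\,\psi(x,d\gamma).$$
The two expressions agree by Lemma 6(a).

**Lemma 8.** $\operatorname{Var}F\le\frac43\mathcal D(F)$.

*Proof.* We have $|\Gamma|\le n$, and the mass of $\psi$ is uniformly bounded. By Lemma 6(a), $\mathcal D$ is therefore a bounded quadratic form on the square-integrable functions of $\Gamma$. Let $L$ be its positive semidefinite self-adjoint operator. For bounded $F$, define
$$A=\sum_{\gamma\in\Gamma}\big(F(\Gamma)-F(\Gamma-\gamma)\big),\qquad B=\int u_\gamma\,\psi(x,d\gamma),\qquad b=\mathbb E[B\mid\Gamma].$$
For every bounded function $F'$ of $\Gamma$, Lemma 6(a) gives
$$\mathbb E[F'(A-b)]=\mathbb E\int\big(F'(\Gamma+\gamma)-F'(\Gamma)\big)\,u_\gamma\,\psi(x,d\gamma).$$
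Hence $LF=A-b$.

For a bounded function $H(\Gamma,\gamma,\gamma')$, write
$$\langle H\rangle=\mathbb E\iint_{\gamma,\gamma'\text{ compatible}}H(\Gamma,\gamma,\gamma')\,\psi(x,d\gamma)\,\psi(x,d\gamma').$$
Applying Lemma 6(a) to $\gamma'$, and then Lemma 6(b) and 6(a) to $\gamma$, gives
$$\mathbb E\sum_{\gamma\ne\gamma'\in\Gamma}H(\Gamma-\gamma-\gamma',\gamma,\gamma')=\mathbb E\sum_{\gamma\in\Gamma}\int H(\Gamma-\gamma,\gamma,\gamma')\,\psi(x,d\gamma')=\langle H\rangle.\tag{7}$$

Let $h=F(\Gamma+\gamma+\gamma')-F(\Gamma+\gamma)-F(\Gamma+\gamma')+F(\Gamma)$. By (7),
$$\mathbb EA^2=\mathcal D(F)+\langle(u_\gamma+h)(u_{\gamma'}+h)\rangle,\qquad\mathbb E[Ab]=\mathbb E[AB]=\langle u_\gamma(u_{\gamma'}+h)\rangle .$$
Using the symmetry between $\gamma$ and $\gamma'$, we obtain
$$\mathbb E(LF)^2=\mathcal D(F)+\langle h^2\rangle-\langle u_\gamma u_{\gamma'}\rangle+\mathbb Eb^2 .$$

Apply Lemma 7 with $g(\gamma)=u_\gamma$ for each value of $\Gamma$. It gives
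$$\langle u_\gamma u_{\gamma'}\rangle\le\mathbb EB^2+\tfrac1{52}\mathcal D(F),\qquad\mathbb EB^2-\mathbb Eb^2\le\tfrac3{13}\mathcal D(F).\tag{8}$$
Since $\frac1{52}+\frac3{13}=\frac14$, we get $\mathbb E(LF)^2\ge\frac34\mathcal D(F)$. By density, $L^2\succeq\frac34L$. Thus $L$ has no spectrum in $(0,\frac34)$.

It remains to identify the kernel of $L$. Suppose $\mathcal D(F)=0$, and suppose $F=F(\emptyset)$ almost surely on $\{|\Gamma|=s\}$. Apply Lemma 6(a) to the indicator of the exceptional null set. It shows that, almost surely on $\{|\Gamma|=s+1\}$, every $\gamma\in\Gamma$ has $F(\Gamma-\gamma)=F(\emptyset)$. Hence $F(\Gamma)=F(\emptyset)$ there too. By induction $F$ is constant, and the lemma follows. □

### 5.5. The Spectral Gap

A repair may change many coordinates. We now compare it with single steps of CDHR.

**Lemma 9.** $\displaystyle\mathbb E\sum_{\gamma\in\Gamma(x)}\big(f(x)-f(R_\gamma x)\big)^2\le5\,\mathcal E(f)$.

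*Proof.* Let $\phi_i=(f-E_if)^2$. Suppose a repair visits $x^0,\dots,x^r$ and moves $i_1,\dots,i_r$. The function $E_{i_j}f$ has the same value at $x^{j-1}$ and $x^j$. By Cauchy–Schwarz with weights $2^{-j}$,
$$\big(f(x^0)-f(x^r)\big)^2\le\sum_{j=1}^r2^{j+1}\big(\phi_{i_j}(x^{j-1})+\phi_{i_j}(x^j)\big).$$

Sum over the defects, take expectations, and group the terms by $S=\{i_1,\dots,i_j\}$. By Lemma 4(c), $S$ determines its last variable $i=i_j$. By Fubini's theorem and Lemma 5, the terms $\phi_i(x^j)$ belonging to $S$ have total expectation at most $\eta^j\,\mathbb E\phi_i$. The terms $\phi_i(x^{j-1})$ have total expectation at most $\eta^{j-1}\,\mathbb E\phi_i$. For $j\ge2$ this follows from Lemma 5 for $S\setminus\{i\}$. For $j=1$ it holds because at most one defect contains $i$.

So the coefficient of $\mathbb E\phi_i$ is at most
$$\sum_{j\ge1}(eD^3)^{j-1}\,2^{j+1}(1+\eta)\,\eta^{j-1}=\frac{4(1+\eta)}{1-e/32}<5.\qquad\square$$

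**Theorem 2.** *Let $\Omega$ be a $\delta$-relaxation of a packing system, with $\delta\le1/(128kD^3)$. Then $\operatorname{Var}f\le30D\,\mathcal E(f)$ for all $f\in L^2(\Omega)$. Equivalently, CDHR on $\Omega$ has spectral gap at least $1/(30Dn)$.*

*Proof.* Let $f$ be bounded. Put $F=\mathbb E[f\mid\Gamma]$ and $v=\mathbb E\operatorname{Var}(f\mid\Gamma)$, and define $A,B,b$ as in Lemma 8. Then
$$\mathcal D(F)=\mathbb E[F(A-b)]=\mathbb E[fA]-\mathbb E[fB]+\mathbb E[(f-F)(B-b)].$$
By Lemma 6(a),
$$\mathbb E[fA]-\mathbb E[fB]=\mathbb E\sum_{\gamma\in\Gamma}\big(f(x)-f(R_\gamma x)\big)\big(F(\Gamma)-F(\Gamma-\gamma)\big).$$
Cauchy–Schwarz, Lemma 9 and (8) now give
$$\mathcal D(F)\le\sqrt{5\,\mathcal E(f)\,\mathcal D(F)}+\sqrt{v\,\mathcal D(F)/4}.$$
Hence $\mathcal D(F)\le10\,\mathcal E(f)+v/2$. By Lemmas 8 and 3,
$$\operatorname{Var}f=v+\operatorname{Var}F\le\tfrac53v+\tfrac{40}3\mathcal E(f)\le\left(20D+\tfrac{40}3\right)\mathcal E(f)\le30D\,\mathcal E(f).\qquad\square$$

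## 6. Estimating the Number of Integer Solutions

We use a multiphase estimator that adds one variable at a time. Let $K_j$ be the set of integer solutions with $z_{j+1}=\dots=z_n=0$. For $z\in K_{j-1}$, let $Y_j(z)$ be the number of values of $z_j$ that extend $z$ to a point of $K_j$. Then
$$Z:=|P\cap\mathbb Z^n|=\prod_{j=1}^n\frac{|K_j|}{|K_{j-1}|}=\prod_{j=1}^n\mathbb E_{K_{j-1}}Y_j .$$
Put $\bar Z=\prod_i(q_i+1)\ge Z$.

**Algorithm 2** Estimation of $Z$ with relative error $\epsilon$

```
1: M ← ⌈6000 D² n² / ε²⌉
2: for j ← 1 to n do
3:     start CDHR on K_{j−1} at the origin     /* K_0 is a single point */
4:     make ⌈30 D n ln(8 n Z̄)⌉ steps
5:     make M more steps, and let y_j be the average of Y_j over them
6: end for
7: return y_1 · y_2 ⋯ y_n
```

**Theorem 3.** *Consider a rational packing system of width $q\ge128k^2D^3$.*

*(a) CDHR on $P\cap\mathbb Z^n$ has spectral gap at least $1/(30Dn)$. From any start, it is within total variation distance $\epsilon$ of uniform after $\lceil30Dn\ln(\bar Z/\epsilon)\rceil$ steps.*

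*(b) For $0<\epsilon<1$, Algorithm 2 returns a value in $[(1-\epsilon)Z,(1+\epsilon)Z]$ with probability at least $3/4$. It makes $O(D^2n^3\epsilon^{-2}+Dn^2\log\bar Z)$ steps, and is an FPRAS.*

*Proof.* (a) The set $\Omega$ in (1) is a $\delta$-relaxation with $\delta=k/q\le1/(128kD^3)$. For a function $f$ on the integer solutions, the function $x\mapsto f(\lfloor x\rfloor)$ on $\Omega$ has the same variance and the same value of $\mathcal E$. Theorem 2 gives the gap. The mixing bound is the usual one for a reversible positive semidefinite chain whose stationary probabilities are at least $1/\bar Z$.

(b) Setting variables to zero neither increases $k$ or $D$ nor decreases the width. So (a) applies in every phase.

We first bound the variance of $Y_j$. Let $\Omega'$ be the set (1) for the first $j-1$ variables. Multiply the coordinates adjacent to $j$ by $1-1/D$. This maps $\Omega'$ onto a subset of itself of relative volume at least $(1-1/D)^{D-1}\ge1/e$. On that subset, every inequality containing $j$ satisfies
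$$a_c\cdot\lfloor x\rfloor\le(1-1/D)(1+\delta)\le1-\frac1{2D}.$$
There $Y_j\ge q_j/(2D)$, so $\mathbb EY_j\ge q_j/(2eD)$. Since $Y_j\le2q_j$ everywhere, $\operatorname{Var}Y_j\le11D\,(\mathbb EY_j)^2$.

Suppose that line 5 starts from the uniform distribution in each phase. The $y_j$ are then independent and unbiased. For a stationary reversible chain with gap $\lambda$, an average over $M$ steps has variance at most $2/(\lambda M)$ times that of one term. So $y_j$ has relative variance at most $660D^2n/M\le0.11\epsilon^2/n$. The product has relative variance at most $e^{0.11\epsilon^2}-1\le\epsilon^2/8$. By Chebyshev's inequality, it fails with probability at most $1/8$.

By (a), the actual starting distributions add at most $n\cdot1/(8n)=1/8$ to this probability. Each step computes the largest feasible value of one variable, which takes polynomial time. Finally, we may take $D\le\max(n,2)$, and $\log\bar Z$ is polynomial in the input length. □

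The theorem also applies to systems in an integer box $0\le z_i\le u_i$ in which, apart from these bounds, each variable occurs with only one sign. Covering constraints are an example. Substitute $u_i-z_i$ for each variable that occurs negatively, and check that the resulting packing system has the required width.

## 7. Hardness at Small Width and with Mixed Signs

Both reductions start from a connected cubic graph $\Lambda$ with $r$ vertices and independence number $\alpha\ge r/4$. Fix an integer $q\ge1$. Let $\mathcal M$ be the set of nonnegative integer vectors $m$ with $m_u+m_v\le2q+1$ on every edge of $\Lambda$.

**Lemma 10.** *Let $W$ be positive and log-concave on $\{0,\dots,2q+1\}$, with $\beta:=\ln\frac{W(q+1)}{W(q)}\ge3$. Suppose that*
$$\max_{m\in\mathcal M}\prod_vW(m_v)\le Z\le\sum_{m\in\mathcal M}\prod_vW(m_v).\tag{9}$$
*Then $\beta\alpha\le\ln Z-r\ln W(q)\le\beta\alpha+2r+\ln(2q+2)$.*

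*Proof.* For the lower bound, take $m_v=q+1$ on a maximum independent set and $m_v=q$ elsewhere.

For the upper bound, put $y_v=m_v-q$, so that $y_u+y_v\le1$ on edges. Log-concavity gives $W(m_v)\le W(q)e^{\beta y_v}$. For $j\ge2$, all neighbours of $\{y\ge j\}$ lie in $\{y\le1-j\}$. Since $\Lambda$ is regular, the second set is at least as large as the first. The set $\{y\ge1\}$ is independent. Therefore
$$\sum_vy_v=|\{y\ge1\}|+\sum_{j\ge2}\big(|\{y\ge j\}|-|\{y\le1-j\}|\big)\le\alpha .$$
The slacks $s_e=1-y_u-y_v\ge0$ sum to $3r/2-3\sum_vy_v$. Hence
$$\beta\sum_vy_v\le(\beta-3)\alpha+\frac{3r}2-\sum_es_e .$$
The vector $y$ is determined by one entry and the slacks on a spanning tree. So the sum of $\exp(-\sum_es_e)$ over $\mathcal M$ is at most $(2q+2)(1-1/e)^{-r}\le(2q+2)e^{r/2}$. □

**Theorem 4.** *There is an absolute constant $C$ with the following property. Unless NP = RP, for every integer $q\ge1$ there is no FPRAS for the number of integer solutions of*

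*(a) packing systems with $k=2$, width at least $q$, and $D\le Cq$;*

*(b) bounded systems with coefficients $\pm1$, $k=2$ and $D\le6$, whose polytope contains $[0,q]^n$.*

*Proof.* Approximating $\alpha$ on cubic graphs within some fixed factor greater than one is NP-hard [1]. Components can be treated separately, and small ones by enumeration. So we may assume that $\Lambda$ is connected and large.

By Lemma 10, an estimate of $Z$ within a factor of two then gives $\alpha$ up to an additive error $3r/\beta\le12\alpha/\beta$. It therefore suffices to realize (9) with $\beta\ge\beta_0$, where $\beta_0$ is a large absolute constant. An FPRAS would then give NP ⊆ BPP, and hence NP = RP.

(a) Give each vertex $t=\lceil\beta_0(q+2)\rceil$ nonnegative variables. Impose $z+z'\le2q+1$ whenever $z$ and $z'$ belong to adjacent vertices. The width is $2q+1$, and $D=3t+1$.

Take $W(s)=(s+1)^t$. For $m\in\mathcal M$, any assignment in which the variables of each $v$ are at most $m_v$ is a solution. Every solution arises in this way, by taking $m_v$ to be the largest variable of $v$. So (9) holds, and $\beta=t\ln(1+\frac1{q+1})\ge t/(q+2)\ge\beta_0$.

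(b) Give each vertex one variable, with $z_u+z_v\le2q+1$ on edges. Make each of these variables the root of a complete binary tree of new variables, of height $h$, with $z_{\rm child}-z_{\rm parent}\le q$. All variables are nonnegative. Then $D\le6$, and the polytope is bounded and contains $[0,q]^n$.

The number of solutions is $\sum_{m\in\mathcal M}\prod_vW_h(m_v)$, where
$$W_0=1,\qquad W_{j+1}(s)=\Big(\sum_{s'=0}^{s+q}W_j(s')\Big)^2 .$$
Partial sums and squares preserve log-concavity. So $\rho_j(s)=W_j(s+1)/W_j(s)$ is nonincreasing in $s$. Comparing the sums term by term gives $\rho_{j+1}(s)\ge\rho_j(s+q)^2$. Since $\rho_1(s)=(1+\frac1{s+q+1})^2$,
$$\beta=\ln\rho_h(q)\ge2^h\ln\Big(1+\frac1{(h+1)q+1}\Big).$$
This exceeds $\beta_0$ for some $h$ depending only on $q$. □

## 8. Concluding Remarks

For packing systems, the width needed for approximate integer counting is governed by the local degree and does not depend on the number of variables. Above width $128k^2D^3$, the coordinate directions walk can be run directly on the integer solutions. It needs no rounding of the polytope, and its relaxation time is $O(Dn)$. For bounded $D$, this is the order of the sample spacing chosen experimentally in [13]. Our results do not cover the transformed bodies on which that tool walks.

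Two questions remain open. The first is the exact order of the threshold, which lies between $\Omega(D)$ and $O(k^2D^3)$; we have not optimized the constants. The second is whether rarely violated constraints that are not down-closed, such as disequalities, can be added to a packing system without losing the FPRAS.

## References

[1] P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theor. Comput. Sci.*, 237, 2000.

[2] N. Anari, K. Liu, and S. Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. In *FOCS*, 2020.

[3] A. Barvinok. A polynomial time algorithm for counting integral points in polyhedra when the dimension is fixed. *Math. Oper. Res.*, 19, 1994.

[4] C. Borgs, J. Chayes, J. Kahn, and L. Lovász. Left and right convergence of graphs with bounded degree. *Random Struct. Algorithms*, 42, 2013.

[5] A.-S. Boudou, P. Caputo, P. Dai Pra, and G. Posta. Spectral gap estimates for interacting particle systems via a Bochner-type identity. *J. Funct. Anal.*, 232, 2006.

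[6] Q. Chen, J. Liu, M. Qin, L. J. Schulman, F. Song, P. Yao, and M. Zhao. A tale of two walks: From Kac to KMP and back. arXiv:2609.38044, 2026.

[7] M. Dyer. Approximate counting by dynamic programming. In *STOC*, 2003.

[8] M. Dyer, A. Frieze, and R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *J. ACM*, 38, 1991.

[9] R. Fernández, P. A. Ferrari, and N. L. Garcia. Loss network representation of Peierls contours. *Ann. Probab.*, 29, 2001.

[10] D. Galvin, F. Martinelli, K. Ramanan, and P. Tetali. The multistate hard core model on a regular tree. *SIAM J. Discrete Math.*, 25, 2011.

[11] C. Ge. Approximate integer solution counts over linear arithmetic constraints. In *AAAI*, 2024.

[12] C. Ge, F. Ma, X. Ma, F. Zhang, P. Huang, and J. Zhang. Approximating integer solution counting via space quantification for linear constraints. In *IJCAI*, 2019.

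[13] C. Ge, F. Ma, P. Zhang, and J. Zhang. Computing and estimating the volume of the solution space of SMT(LA) constraints. *Theor. Comput. Sci.*, 743, 2018.

[14] A. Göbel, M. Jenssen, M. Michelen, M. Pappik, W. Perkins, and L. Schiller. A simple proof of rapid mixing on random regular graphs beyond uniqueness. arXiv:2606.27545, 2026.

[15] P. Grisvard. *Elliptic Problems in Nonsmooth Domains*. Pitman, 1985.

[16] H. Guo and Vishvajeet N. Deterministic approximation for the volume of the truncated fractional matching polytope. arXiv:2409.07283, 2024.

[17] R. Kannan and S. Vempala. Sampling lattice points. In *STOC*, 1997.

[18] B. Klartag. A Berry–Esseen type inequality for convex bodies with an unconditional basis. *Probab. Theory Relat. Fields*, 145, 2009.

[19] Y. Kondratiev, T. Kuna, and N. Ohlerich. Spectral gap for Glauber type dynamics for a special class of potentials. *Electron. J. Probab.*, 18, 2013.

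[20] Y. Kook and S. S. Vempala. Spectral gaps of hit-and-run and coordinate hit-and-run. arXiv:2608.16878, 2026.

[21] A. Laddha and S. S. Vempala. Convergence of Gibbs sampling: Coordinate hit-and-run mixes fast. *Discrete Comput. Geom.*, 70, 2023.

[22] H. Liu, C. Wang, Y. Yin, Y. Zhang, and C. Zhou. A counting and sampling Lovász local lemma. arXiv:2608.08616, 2026.

[23] R. A. Moser and G. Tardos. A constructive proof of the general Lovász local lemma. *J. ACM*, 57, 2010.

[24] H. Narayanan and P. Srivastava. On the mixing time of coordinate hit-and-run. *Combin. Probab. Comput.*, 31, 2022.

[25] OpenAI. An FPRAS for common integer polymatroid bases with binary capacities. Preprint, github.com/openai/math, 2026.

[26] A. Sly. Computational transition at the uniqueness threshold. In *FOCS*, 2010.
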